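# Duality for Crowdsourcing: A Short Proof of the Profit Guarantee for Online Video Dispatch with I.I.D. Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chen et al. dispatch video analytics to crowd workers using a virtual queue and a bandit. Their main theorem bounds the long-run profit below by $p^{opt}-(B+W)/V$ when the per-slot subproblems are solved with deviation $W$. We give a short, self-contained proof against the offline optimum, for feasible instances with bounded i.i.d. inputs. Here $B$ bounds half the second moment of the accuracy deficit. The value of $B$ printed by Chen et al. qualifies whenever their drift estimate is valid, and we show that it can fail otherwise. The queue is handled by a reduced form of a known weak-duality argument. The bandit needs no regret analysis: for bounded task sizes and estimation errors, a deterministic comparison gives a finite $W$ if forced exploration costs less accuracy than the available margin. If it costs more, no finite $W$ exists.**

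## I. Introduction

A crowdsourcing platform for video analytics chooses a worker and a frame rate for every piece of video. It earns revenue from accurate results, pays for the workers' energy, and promises a minimum average accuracy. The dispatcher of Chen et al. [1] prices accuracy with a virtual queue and learns energy costs with a bandit. Their main result, Theorem 1 of [1], states that its long-run profit is at least $p^{opt}-(B+W)/V$. Here $V$ is a control parameter, $B$ is a drift constant, and $W$ bounds the error in solving the per-slot subproblems.

A proof has to address three points.

First, the dispatcher must be compared with an optimal policy whose decisions are coupled over time. For this, [1] imports a theorem on the existence of near-optimal stationary randomized policies [2, Theorem 4.5].

Second, the bandit's error must be controlled. For this, [1] uses Hoeffding's inequality and counts the selections of each suboptimal worker.

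Third, that error depends on the queue backlog, which may grow. The regret bound of [1] involves gaps that depend on the backlog, so it does not by itself yield a constant $W$.

Earlier work already offers a shortcut for the first point: weak duality can replace the stationary policy [3], [4]. The analyses of this queue-and-bandit design that we know [1], [5] both use a regret bound for the second.

In this paper we use neither the existence theorem nor the regret analysis. For feasible instances with bounded i.i.d. inputs, the profit bound follows from one averaging step and one telescoping sum, for every valid $W$. This part is the dual argument of [3], [4] reduced to its essentials, and we claim no new idea in it. The further simplification concerns the bandit. The backlog multiplies only the accuracy, which the dispatcher knows, so the error in the bandit's index does not grow with the backlog. For bounded task sizes and estimation errors, this observation replaces concentration and counting. It also settles the third point when forced exploration costs less accuracy than the available margin. No proof below relies on a cited result.

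The statement in [1] needs three clarifications, each forced by a counterexample in Section V:

- The current input must be independent of the backlog. This is used, but not stated, in step (15b) of [1].
- The constant $B$ must bound the quadratic term of the drift, as step (4d) of [1] requires. The printed value does not always do so, and the theorem with that value is false in general.
- The optimum $p^{opt}$ must respect the accuracy constraint, contrary to the wording of Lemma 2 of [1].

## II. System Model

### A. System Settings and Models

We use the model of [1] with the notation of Table I.

**TABLE I. Main Notation**

| Symbol | Meaning |
|---|---|
| $\xi^t$ | Input of slot $t$ |
| $a^t$, $U^t$ | Accuracy and profit in slot $t$ |
| $A\in[0,1]$ | Promised accuracy ($A^{min}$ in [1]) |
| $q(t)$ | Queue backlog |
| $\delta^t$ | Deviation from the optimum of the subproblem |
| $\overline X_T$ | $\frac1T\sum_{t=0}^{T-1}\mathbb E[X^t]$, for any process $X$ |

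**Inputs:** The input $\xi^t$ lists the tasks of slot $t$, their subtasks, and the workers present for each subtask. It also contains the accuracy profiles, revenue functions and true energy rates.

**Decisions:** For each subtask $s$, the platform makes a choice $y=(n,f)$ of a present worker $n$ and a frame rate $f$ in a compact interval. This gives accuracy $a_s(y)$ and profit $U_s(y)$, both continuous in $f$. A decision $x=(y_s)_s$ for a slot with $S\ge1$ subtasks gives

$$a(\xi,x)=\frac1S\sum_s a_s(y_s),\qquad U(\xi,x)=\sum_s U_s(y_s).$$

The platform knows $a_s$. It must estimate $U_s$ from noisy observations of the energy rates.

### B. Problem Formulation

The benchmark is

$$\mathbb P_1:\qquad p^{opt}=\sup\Big\{\limsup_{T\to\infty}\overline U_T\ :\ \liminf_{T\to\infty}\overline a_T\ge A\Big\}.$$

The supremum ranges over all policies, including offline ones that see every input in advance. Our assumptions are as follows.

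- **(A1)** The inputs are identically distributed, and $\xi^t$ is independent of the dispatcher's history before slot $t$.
- **(A2)** $\mathbb P_1$ is feasible, accuracies lie in $[0,1]$, and slot profits lie in a bounded interval $[p^{min},p^{max}]$.

## III. The Online Algorithm

Both algorithms in this section are from [1].

### A. Lyapunov-based Online Optimization

Fix $V>0$ and set $q(0)=0$. In slot $t$, **Algorithm 1** approximately solves

$$\mathbb P_2:\qquad \max_x\ \big\{VU(\xi^t,x)+q(t)\,a(\xi^t,x)\big\}$$

by calling Algorithm 2 on each subtask. It then updates

$$q(t+1)=\max\{q(t)+A-a^t,\,0\}.\tag{1}$$

The objective of $\mathbb P_2$ is the sum over subtasks of the scores

$$z_s(y)=q(t)\,a_s(y)/S+VU_s(y),$$

and these can be maximized separately.

### B. Dispatch upon Volatile Multi-armed Bandit

**Algorithm 2** keeps fresh statistics for each task. Let $\hat U_s$ be the profit computed from the averaged observed energy rates. There are two cases.

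1. If a present worker has not been tried on the current task, that worker receives the subtask. We call this a *probe*. The frame rate maximizes that worker's estimated score.
2. Otherwise, the algorithm chooses $y=(n,f)$ to maximize the index

$$q(t)\,a_s(y)/S+V\hat U_s(y)+\sqrt{2\ln u_n/\theta_n}.\tag{2}$$

Here $u_n\ge1$ is the position within the task at which worker $n$ was probed, and $\theta_n\ge1$ is the number of its observations.

## IV. Performance Analysis

The main result is Theorem 1, which needs only Lemma 2. Theorem 2 gives the accuracy guarantee. Lemma 1 replaces the regret analysis, and Theorem 3 uses it to supply $W$.

**Preliminaries:** For a number $q\ge0$, define

$$h(q,\xi)=\max_x\big\{VU(\xi,x)+q\,(a(\xi,x)-A)\big\},\qquad g(q)=\mathbb E[h(q,\xi^0)].$$

The dispatcher misses the optimum of $\mathbb P_2$ in slot $t$ by

$$\delta^t=h(q(t),\xi^t)-VU^t-q(t)(a^t-A)\ \ge 0.\tag{3}$$

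We say that $\mathbb P_2$ is *solved with deviation $W$* if $\limsup_T\overline\delta_T\le W<\infty$. A bound $W$ in every slot, as in [1], is a special case.

Let $B$ be any constant with

$$\tfrac12\mathbb E[(A-a^t)^2]\le B\quad\text{for all }t.\tag{4}$$

The choice $B=1/2$ always works. The value printed in [1] is $B_0=\frac12(A-a^{min})^2$, where $a^{min}$ is the lowest slot accuracy. Step (4d) of [1] asserts $\frac12(A-a^t)^2\le B_0$, so $B_0$ satisfies (4) whenever that step is valid.

The accuracy lost to probes in slot $t$ is

$$r^t=\frac1S\sum_{s\text{ a probe}}\Big(\max_y a_s(y)-a_s(y_s)\Big).$$

It is at most the fraction of subtasks that are probes. To compute a value of $W$, and only for that purpose, we add one assumption.

- **(A3)** A slot has at most $K$ subtasks and at most $P$ probes. Any two choices for a subtask differ in profit by at most $R$, and $|\hat U_s-U_s|\le\sigma$.

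Bounded observations are also needed for the use of Hoeffding's inequality in [1].

**Lemma 1.** *Under (A3), on every sample path,*

$$\delta^t\le r^t q(t)+C,\qquad C=PVR+K\big(2V\sigma+\sqrt{2\ln K}\big).$$

*Proof.* See Appendix A, which compares the index with the score. □

**Lemma 2.** *Under (A1) and (A2), $g(q)\ge Vp^{opt}$ for every $q\ge0$.*

*Proof.* See Appendix B, which averages over a feasible policy. □

**Theorem 1.** *Assume (A1) and (A2), and let $B$ satisfy (4). If $\mathbb P_2$ is solved with deviation $W$, then Algorithm 1 achieves*

$$\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E[U^t]\ \ge\ p^{opt}-\frac{B+W}{V}.$$

*Proof.* See Appendix C, which squares (1) and applies Lemma 2. □

This gives Theorem 1 of [1] with the same constants whenever the drift estimate there is valid. In the remaining cases, taking $B=1/2$ shows that the inequality with $B_0$ still holds for the larger deviation bound $W+1/2$.

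**Theorem 2.** *Under the hypotheses of Theorem 1, $\liminf_T\overline a_T\ge A$.*

*Proof.* See Appendix D, which reuses the same sum. □

This implies Theorem 2 of [1], whose lower bound is $A$ minus a nonnegative term.

**Theorem 3.** *Assume (A1)–(A3), let $B$ satisfy (4), and let $\eta=\mathbb E[\max_x a(\xi^0,x)]-A$ be the accuracy margin.*

*(i) If $\mathbb E[r^t\mid q(t)]\le\rho<\eta$ for all $t$, then Algorithm 2 solves $\mathbb P_2$ with deviation*

$$W=C+\frac{\rho}{\eta-\rho}\big(B+C+V(p^{max}-p^{min})\big).$$

*(ii) If $\limsup_T\overline r_T>\eta$, then it does not solve $\mathbb P_2$ with any finite deviation.*

*Proof.* See Appendix E, which uses Lemma 1 and Theorem 2. □

By (ii), the bounded-deviation clause in Theorem 1 of [1] is a real hypothesis, which no regret analysis can establish unconditionally. Our explicit $W$ grows at least linearly in $K$, and we claim no logarithmic regret bound. Any sharper valid $W$ can be inserted in Theorem 1 without changing its proof.

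## V. Examples and Result Analysis

### A. Example Settings

The first three examples have one worker, one subtask per slot, exact energy estimates, and $A=1/5$. The frame rate is $f\in[1,2]$, the revenue is $2$, and the cost is $f$. An *easy* slot has accuracy $1$, and a *hard* slot has accuracy $(f-1)/5$.

The dispatcher solves $\mathbb P_2$ exactly, so $W=0$. It chooses $f=1$ in easy slots. In hard slots it chooses $f=1$ if $q(t)<5V$ and $f=2$ if $q(t)>5V$.

### B. Example Results

**The Printed Constant:** Let slots be easy independently with probability $1/5$, and take $V=1/30$. Always choosing $f=1$ is feasible, so $p^{opt}=1$. The backlog is $0$ after an easy slot and $1/5$ after a hard one. The dispatcher therefore earns $0$ when the current and previous slots are both hard, and $1$ otherwise. Its long-run profit is $9/25$. However, $B_0=1/50$, so $p^{opt}-B_0/V=10/25$.

**The Benchmark:** Let every slot be hard, and take $V=1/2$. After 13 slots the dispatcher chooses $f=2$ forever, so its long-run profit is $0$. The optimum without the accuracy constraint is $1$, while $B=B_0=1/50$ allows a gap of only $1/25$.

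**Independence:** Repeat a cycle of 20 easy and 80 hard slots from a uniformly random phase, and take $V=1/2$. The inputs are identically distributed, and $p^{opt}=1$. During a hard run the backlog never falls, and each choice of $f=1$ adds $1/5$ to it. That choice is thus made at most 13 times per run, so the long-run profit is at most $0.33$. Yet $B=8/25$ satisfies (4), and $p^{opt}-B/V=0.36$.

**The Cost of Probes:** Now let each slot have one task, two subtasks and two workers. One worker gives accuracy and profit $1$, and the other gives accuracy and profit $0$. Both subtasks are probes, so $a^t=1/2$, $U^t=1$ and $\delta^t=q(t)/2+V$, while $p^{opt}=2$.

- For $A=3/4$, we get $q(t)=t/4$, and no finite $W$ exists.
- For $A=1/4$, the least valid $W$ is $V$, and the profit gap is $1$ for every $V$. Increasing $V$ therefore need not close the gap, contrary to the remark after Theorem 2 of [1].

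## VI. Related Work

We group earlier analyses by technique and note what we take from each.

### A. Drift-plus-penalty Analysis

Neely [2, Ch. 4] proves bounds of this form for additive approximations, together with constraint satisfaction, by comparison with stationary randomized policies. His simplified exposition [6] imports from [2] the equivalence between the time-average problem and a static convex problem.

The squaring of (1) and the argument for Theorem 2 come from this line of work. We do not need its characterization of the optimum.

### B. Dual Methods

Ribeiro [3] proves near-optimality of stochastic dual subgradient allocation. Huang and Neely [7] relate backlogs to Lagrange multipliers. Balseiro, Lu and Mirrokni [4] combine weak duality and independence to compete with the offline optimum under hard budgets, and they also discuss approximate subproblem solutions.

Appendices B and C are closest to [4]. Its stopping time and general mirror-descent bound are unnecessary here. Its decision maker sees the current reward function, so it does not analyze a subroutine such as Algorithm 2.

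### C. Learning within Queue-based Control

Sun, Zhou and Xu [5] combine a virtual queue with volatile bandits and derive $W$ from a regret bound, as [1] does. Neely [8] assumes errors that are affine in the backlog and requires their slope to be below the constraint margin.

The form of Lemma 1 and the condition $\rho<\eta$ follow [8]. Our addition is that Algorithm 2 meets such a bound deterministically, by the standard comparison of a function with a uniform approximation to it.

## VII. Conclusion

For feasible instances with bounded i.i.d. inputs and a valid drift constant, the profit guarantee of [1] follows from weak duality and one telescoping sum. For bounded task sizes and estimation errors, its bounded-deviation hypothesis can be verified without concentration inequalities, provided that probes cost less accuracy than the available margin.

## Appendix

Under (A2), $0\le q(t)\le t$, so all expectations below are finite.

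### A. Proof of Lemma 1

*Proof.* Since $\mathbb P_2$ separates over subtasks,

$$\delta^t=\sum_s\Big(\max_y z_s(y)-z_s(y_s)\Big).$$

A probe contributes at most $q(t)\big(\max_y a_s(y)-a_s(y_s)\big)/S+VR$.

For any other subtask, the index (2) minus the score $z_s$ lies in the interval $[-V\sigma,\ V\sigma+\sqrt{2\ln K}]$, because the terms containing $q(t)$ cancel. A maximizer of the index therefore misses the maximum score by at most the length of this interval. Summing over subtasks gives the claim. □

### B. Proof of Lemma 2

*Proof.* Fix a number $q\ge0$ and a feasible policy $\pi$. Whatever information $\pi$ uses, in every slot

$$VU^{\pi,t}+q\,(a^{\pi,t}-A)\le h(q,\xi^t).$$

Taking expectations and averaging gives $V\overline U^\pi_T+q(\overline a^\pi_T-A)\le g(q)$. By feasibility, the second term has nonnegative lower limit. Hence $V\limsup_T\overline U^\pi_T\le g(q)$. Take the supremum over $\pi$. □

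### C. Proof of Theorem 1

*Proof.* Squaring (1) and substituting (3) gives

$$\tfrac12q(t+1)^2-\tfrac12q(t)^2\le\tfrac12(A-a^t)^2+VU^t+\delta^t-h(q(t),\xi^t).$$

By (A1), $\xi^t$ is independent of $q(t)$, so $\mathbb E[h(q(t),\xi^t)]=\mathbb E[g(q(t))]$. Take expectations and average over $t<T$, using (4) and $q(0)=0$:

$$\frac{\mathbb E[q(T)^2]}{2T}+\frac1T\sum_{t=0}^{T-1}\mathbb E[g(q(t))]\ \le\ B+V\overline U_T+\overline\delta_T.\tag{5}$$

By Lemma 2, the left side is at least $Vp^{opt}$. Thus $\overline U_T\ge p^{opt}-(B+\overline\delta_T)/V$ for every $T$. Let $T\to\infty$. □

### D. Proof of Theorem 2

*Proof.* The right side of (5) is bounded in $T$, and $g\ge Vp^{opt}$. Hence $\mathbb E[q(T)^2]=O(T)$, and so $\mathbb E[q(T)]=O(\sqrt T)$. By (1), $q(T)\ge\sum_{t<T}(A-a^t)$. Therefore $\overline a_T\ge A-\mathbb E[q(T)]/T$, and the last term tends to zero. □

### E. Proof of Theorem 3

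*Proof.* (i) Lemma 1 gives $\overline\delta_T\le C+\rho\,\overline q_T$. Choosing the most accurate decision in the definition of $h$ gives $g(q)\ge Vp^{min}+\eta q$. Insert both bounds in (5), whose derivation did not use $W$:

$$(\eta-\rho)\,\overline q_T\le B+C+V(p^{max}-p^{min}).$$

Substituting this into $\overline\delta_T\le C+\rho\,\overline q_T$ yields $\overline\delta_T\le W$ for every $T$.

(ii) Since $a^t\le\max_x a(\xi^t,x)-r^t$, we have $\overline a_T\le A+\eta-\overline r_T$. Hence $\liminf_T\overline a_T<A$, and Theorem 2 rules out a finite deviation. □
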